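# Exact Recovery of Ising Models with Corrupted Nodes on High-Girth Graphs and Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an Ising model on $p$ nodes when an adversary overwrites every observation of $b$ unknown nodes. On general graphs, one such node already makes the edges among the other nodes unidentifiable. We show that on two families of graphs the damage can be undone exactly. All edges among uncorrupted nodes can be recovered, and so can the whole graph, up to relabeling $2b$ nodes. We assume constant bounds on the degree, width and minimum edge weight, but allow any temperature and any signs.

For graphs of minimum degree three and girth $g$, we tolerate $b=e^{\Omega(g)}$ corrupted nodes using $\mathrm{poly}(b)\log p$ samples, even under additional Huber contamination of level $1/\mathrm{poly}(b)$. All three bounds are optimal in general, up to constants in the exponents. For small-set expanders, including random regular graphs of degree at least 25, we tolerate a constant fraction of corrupted nodes using $e^{O(b)}\log p$ samples. With $n$ samples, the estimator takes time $(pn)^{O(b)}$. For high-girth graphs at high temperature, a second estimator recovers the edges among uncorrupted nodes in time $O(np^2+p^3)$.

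## 1 Introduction

The graph of a sparse Ising model can be learned from logarithmically many samples at any temperature [3, 5, 19]. Robust versions of this problem usually follow Huber [17] and corrupt some *rows* of the data matrix. In a network of sensors or agents, however, a failure affects a *column*: a faulty node reports wrong values in every sample. Prasad, Srinivasan, Balakrishnan and Ravikumar [25] end their study of Huber contamination by asking whether the graph on the remaining nodes can then still be learned.

A corrupted node does two kinds of harm. Its true value becomes a latent variable, which creates dependencies among its neighbors. Its reported value can also be designed to explain away a true edge elsewhere. The learner does not know which nodes to distrust, and they may fill an entire region of the graph.

We show that an Ising model on a suitable graph behaves like an error-correcting code. Its marginal outside any small set of nodes determines the whole model, including the couplings inside that set. This holds even when the model has long-range order.

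### 1.1 Related Work

Row contamination was studied by Lindgren et al. [20], Prasad et al. [25] and Diakonikolas et al. [10]. Their estimators require most rows to be clean, whereas here no row need be. Independent random flips are treated in [15, 18]. Gaitonde and Mossel [14] learn the couplings of honest nodes in the presence of suitably constrained adversarial ones, from a Glauber trajectory in which honest updates are observed. Node corruptions have also been studied in community detection [21].

If the corrupted set is known, the problem is one of latent variables, which is hard in general [2]. The closest work is that of Anandkumar and Valluvan [1], who recover latent models on high-girth graphs under correlation decay. Bresler, Mossel and Sly [5] handle well-separated hidden nodes. Bresler, Koehler and Moitra [4] learn the observed marginal of a ferromagnet with bounded induced Markov blankets, and Moitra, Mossel and Sandon [22] learn to sample from censored models at high temperature. For Gaussian models there are sparse-plus-low-rank methods [7, 24]. We know of no earlier guarantee of exact recovery for Ising models from independent samples with adversarially located and overwritten nodes.

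Our proofs use tree metrics and short quartets from phylogenetics [6, 13], and the identification of a hidden variable from three views [8, 23]. They also use the minimum distance principle [9, 11, 28]. Girth and unique neighbors play the roles they have for graph codes [26, 27]. As in [25], we first bound a modulus of continuity and then build estimators on it.

**Contributions.** For fixed degree, width and minimum edge weight, we prove the following.

- The marginal outside $2b$ nodes determines the model up to relabeling and flipping those nodes, at any temperature. The Lipschitz constant is $\mathrm{poly}(b)$ for minimum degree three and girth at least $C\log(2b)$. It is $e^{O(b)}$ for small-set expanders of minimum degree 25, where $b$ may be linear in $p$ (Theorem 1).
- An estimator running in time $(pn)^{O(b)}$ turns these bounds into exact recovery under simultaneous node and Huber contamination (Theorem 3).
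- For high girth, the tolerable $b$, the sample size and the tolerable Huber contamination have the right form (Theorem 2).
- For high girth and high temperature, the edges among uncorrupted nodes can be found in polynomial time over the same kind of range of $b$ (Theorem 4).

### 1.2 Background and Problem Setup

Let $V=[p]$. A symmetric matrix $\theta$ with zero diagonal defines the Ising model
$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{-1,+1\}^V .$$
Its graph has an edge $uv$ whenever $\theta_{uv}\ne0$. As in [25], $\mathcal G_{p,d}(\lambda,\omega)$ consists of the models with degree at most $d$, with $|\theta_{uv}|\ge\lambda$ on edges, and with width $\max_u\sum_v|\theta_{uv}|\le\omega$. The constant $\omega$ is arbitrary.

**Contamination.** First, $n$ independent samples are drawn from $\mathbb P_\epsilon=(1-\epsilon)\mathbb P_{\theta^\star}+\epsilon Q$, with $Q$ arbitrary. An adversary then inspects them, chooses $B^\star\subset V$ with $|B^\star|\le b$, and overwrites the coordinates in $B^\star$ of all samples as it pleases. We call the result an *$(\epsilon,b)$-contaminated sample*, and the nodes outside $B^\star$ *honest*. The learner knows $b\ge1$ and the model class, but not $B^\star$.

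**Graph Classes.** We consider two subclasses of $\mathcal G_{p,d}(\lambda,\omega)$.

1. $\mathcal G^{\rm girth}(g)$: the minimum degree is at least 3, and there is no cycle of length less than $g$.
2. $\mathcal G^{\rm exp}(s)$: the minimum degree is at least 25, and every set $U$ of at most $s$ nodes spans at most $\frac54|U|$ edges.

The first class allows $g=\Omega(\log p)$ [12]. For every fixed $d\ge25$, a random $d$-regular graph meets the second condition with $s=\Omega(p)$, with probability tending to one [16, Theorem 4.16].

**Notation.** The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d,\lambda,\omega$ and may change from line to line. We write $\mathbb P^A$ for the marginal on $A$, $\mathcal N_\theta(S)$ for the set of neighbors of $S$, and $\|\cdot\|_{\max}$ for the largest absolute entry. Averages over the observed sample are written $\widehat{\mathbb E}$. Running times count real arithmetic operations.

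## 2 Information-theoretic bounds for node contamination

The marginal outside a set $S$ cannot reveal the names of the nodes in $S$, or which of their two states is called $+1$.

**Definition 1.** A *signed permutation of $S$* is a pair $\sigma=(\pi,\chi)$, where $\pi$ permutes $V$, $\chi\in\{\pm1\}^V$, and $\pi(u)=u$, $\chi_u=1$ for all $u\notin S$. It acts by $(\sigma\theta)_{uv}=\chi_u\chi_v\theta_{\pi(u)\pi(v)}$.

Our main result says that this is the only ambiguity.

**Theorem 1.** *There is a constant $C$ for which the following holds. Suppose that either*

*(a) $\mathcal G=\mathcal G^{\rm girth}(g)$ with $g\ge C\log(2b)$, and $K=(2b)^C$; or*

*(b) $\mathcal G=\mathcal G^{\rm exp}(s)$ with $s\ge2b(d+1)$, and $K=e^{Cb}$.*

*Then for all $\theta,\theta'\in\mathcal G$ and all $S$ with $|S|\le2b$, some signed permutation $\sigma$ of $S$ satisfies*
$$\|\theta-\sigma\theta'\|_{\max}\le K\,d_{\rm TV}\big(\mathbb P_\theta^{V\setminus S},\mathbb P_{\theta'}^{V\setminus S}\big).$$

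The two graphs may differ, and $K$ does not depend on $p$. The weights need not be generic.

For (a), we condition on all but $O(b)$ spins. The influence of a single spin decays exponentially along a tree at every temperature, so long-range order requires many spins acting together. The conditioned system has too few, and its correlations are locally described by a tree metric.

For (b), no correlation decay is used. We show that some node of $S$ in the first model and some node of $S$ in the second share three private neighbors. These two nodes can be identified with each other and treated as observed, and we repeat.

The next result shows that the bounds for high girth have the right form.

**Theorem 2.** *Let $d\ge4$, $\tanh\lambda\le1/4$ and $\omega\ge4\beta$, where $\beta>0$ solves $\tanh^2\beta=\tanh\lambda$. Put $\gamma=\log_2(1/(2\tanh\lambda))\ge1$. Let $g\ge4$ and let $p>2^{g+2}$ be odd. In each of the following cases, every estimator of the edges among honest nodes fails with probability at least $1/2$, for some $\theta^\star\in\mathcal G^{\rm girth}(g)$ and some contamination:*

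1. *$b>2^{g+1}$, for any $n$ and even with $\epsilon=0$;*
2. *$4\le b\le2^{g/2}$ and $n\le(b/4)^{2\gamma}\log p$, even with $\epsilon=0$;*
3. *$4\le b\le2^{g/2}$ and $\epsilon\ge(4/b)^\gamma$, for any $n$.*

*If one node of degree two is allowed, the conclusion of case 1 holds with $b=1$.*

For small $\lambda$ these examples are at high temperature. Case 3 shows that the two kinds of contamination interact: the tolerable fraction of bad rows must shrink polynomially with the number of bad columns. Both theorems are proved in Appendix B.

## 3 TV Projection Estimators

### 3.1 Population Estimators

Suppose we are given a distribution $\widetilde{\mathbb P}$ whose marginal outside $B^\star$ is that of $\mathbb P_\epsilon$. We project it onto the class, allowing $b$ nodes to be discarded:
$$(\widetilde\theta,\widetilde B)=\operatorname*{argmin}_{\theta\in\mathcal G,\ |B|\le b}d_{\rm TV}\big(\mathbb P_\theta^{V\setminus B},\widetilde{\mathbb P}^{V\setminus B}\big).$$
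The minimum is at most $\epsilon$. Hence the marginals of $\mathbb P_{\widetilde\theta}$ and $\mathbb P_{\theta^\star}$ outside $B^\star\cup\widetilde B$ are within $2\epsilon$, and Theorem 1 applies.

**Corollary 1.** *In either case of Theorem 1, $\|\theta^\star-\sigma\widetilde\theta\|_{\max}\le2K\epsilon$ for a signed permutation $\sigma$ of at most $2b$ nodes.*

In particular, take $\epsilon=0$ and a typical random $d$-regular graph with $d\ge25$. Every model on this graph is recovered exactly, up to $\sigma$, after any set of at most $c_dp$ nodes has been overwritten. The fraction $c_d>0$ depends only on $d$, and not on the temperature.

### 3.2 Empirical Estimators

To use only logarithmically many samples in $p$, we compare conditional laws on small sets. Let $m=2b(2d+1)+2$. A *grid row* is a vector with at most $d$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-2\omega,2\omega]$.

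A *test* is a triple $(\Omega,S,A)$ with $S\subset\Omega\subset V$, $|\Omega|\le m$, and
$$A=\big\{x:\ \mathbb P_\theta(x_{\Omega\setminus S}\mid x_{V\setminus\Omega})>\mathbb P_{\theta'}(x_{\Omega\setminus S}\mid x_{V\setminus\Omega})\big\},\tag{1}$$
where the rows of $\theta,\theta'$ indexed by $\Omega$ are grid rows. No other rows matter. These are conditional versions of the sets of Yatracos [28]. Define
$$\mathsf{score}(\theta,B)=\max_{(\Omega,S,A):\,B\subset S}\Big|\widehat{\mathbb E}\big[\mathbb I\{x\in A\}-\mathbb P_\theta(A\mid x_{V\setminus\Omega})\big]\Big| .$$
The score never reads the columns in $B$. Let $\mathcal G^+$ be the class $\mathcal G$ with $(\lambda/2,2\omega)$ in place of $(\lambda,\omega)$, and with $s=2b(d+1)$ in case (b).

**Algorithm 1** (Conditional TV projection).

1. For each $B$ with $|B|\le b$ and each $i\notin B$, find the grid row $a_i^B$, supported outside $B\cup\{i\}$, that minimizes
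$$\max_{J,z}\big|\widehat{\mathbb E}\big[(x_i-\tanh\langle a,x\rangle)\,\mathbb I\{x_J=z\}\big]\big|$$
over $a$. Here $J$ ranges over sets of at most $2d$ nodes outside $B\cup\{i\}$, and $z\in\{\pm1\}^J$.
2. For each $B$, each $U\supset B$ with $|U|\le b(d+1)$, and each symmetric choice of grid rows for $U$, complete a symmetric matrix by setting $\theta_{ij}=a^B_{ij}\,\mathbb I\{|a^B_{ij}|>\lambda/2\}$ for $i<j$ outside $U$. Keep $(\theta,B)$ as a candidate if $\theta\in\mathcal G^+$.
3. Let $\widetilde\theta$ be the matrix of the candidate with the lowest score.
4. For each pair $i,j$, let $\widehat\theta_{ij}$ be the $(i,j)$ entry of the lowest-scoring candidate with $i,j\notin B$.

If a required candidate does not exist, the output is zero. Step 4 is needed because $\widetilde\theta$ may discard an honest node in favor of a corrupted copy of it.

**Theorem 3.** *In either case of Theorem 1, with $C$ enlarged if necessary, let $\theta^\star\in\mathcal G$ and*
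$$r_n=K\left(\epsilon+\sqrt{\frac{b\log(pn)+\log(1/\delta)}n}\right).$$
*Given an $(\epsilon,b)$-contaminated sample, Algorithm 1 runs in time $(pn)^{O(b)}$. With probability at least $1-\delta$:*

1. *$|\widehat\theta_{ij}-\theta^\star_{ij}|\le r_n$ for all honest $i,j$;*
2. *$\|\theta^\star-\sigma\widetilde\theta\|_{\max}\le r_n$ for a signed permutation $\sigma$ of at most $2b$ nodes.*

*On this event, if $r_n<\lambda/2$, then $\widehat\theta$ has exactly the true edges among honest nodes, and $\sigma\widetilde\theta$ has exactly the true graph.*

**Remarks.** In case (a), exact recovery holds once $\epsilon\le(2b)^{-C}$ and $n\ge(2b)^C\log(p/\delta)$. For logarithmic girth this permits $b=p^c$. In case (b), it holds once $\epsilon\le e^{-Cb}$ and $n\ge e^{Cb}\log(p/\delta)$. For a fixed number of corrupted nodes, both cases give polynomial time and $O(\log p)$ samples at every temperature. The proof is in Appendix C.

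## 4 A Polynomial-Time Estimator at High Temperature

In this section we assume that, for some $\alpha>0$,
$$\sum_{w\ne u}\tanh|\theta_{vw}|\le1-\alpha\quad\text{for every ordered edge }(u,v).\tag{2}$$
This follows from the Dobrushin condition used in [25]. For regular graphs with equal weights, it is the tree uniqueness condition. Whenever (2) is assumed, constants may also depend on $\alpha$.

Under (2), no conditioning is needed. If a short path joins two non-adjacent nodes, a third branch leaves its interior, and every node in that branch is evidence against an edge. We look deep enough into the branch to outvote the adversary. Set
$$\ell_-=\tfrac12\log\tfrac1{\tanh\omega},\qquad \ell_+=2\log\tfrac1{\tanh\lambda},\qquad L=\big(\lceil\log_2(2b+2)\rceil+4\big)\ell_+ .$$

**Algorithm 2** (Witness voting).

1. Compute $\widehat\rho_{ij}=\widehat{\mathbb E}[x_ix_j]$ and $\widehat D_{ij}=-\log|\widehat\rho_{ij}|$.
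2. Call $k\notin\{i,j\}$ a *witness against $ij$* if $\widehat D_{ik},\widehat D_{jk}\le L$ and $|\widehat D_{ik}-\widehat D_{jk}|\le\widehat D_{ij}-\ell_-$.
3. Output the edge $ij$, with weight $\tanh^{-1}\widehat\rho_{ij}$, if $\widehat D_{ij}\le2\ell_+$ and there are at most $b$ witnesses against it.

**Theorem 4.** *Let $\theta^\star\in\mathcal G^{\rm girth}(g)$ satisfy (2). Suppose that $g\ge C\log(2b)$, $\epsilon\le(2b)^{-C}$ and $n\ge(2b)^C\log(p/\delta)$, for a large enough $C$. Algorithm 2 runs in time $O(np^2+p^3)$. With probability at least $1-\delta$, it finds exactly the true edges among honest nodes, with weight error $O\big(\epsilon+\sqrt{\log(p/\delta)/n}+e^{-cg}\big)$.*

The proof is in Appendix D.

## 5 Discussion and Future Work

Huber contamination leaves a bias that no amount of data removes. On the graphs studied here, node contamination leaves none, although it touches every sample. Three questions remain.

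**Sample complexity on expanders.** Our bound for a constant fraction of corrupted nodes is exponential in $b$. We do not know whether polynomially many samples suffice.

**Computation at low temperature.** Algorithm 1 is polynomial only for fixed $b$. It is open whether the running time of Theorem 4 can be approached without (2).

**Other graphs.** Lattices belong to neither class. It would be interesting to characterize the graphs on which $b$ corrupted nodes can be corrected.

## A Useful Properties of Ising Models

### A.1 Moments and conditioning

Conditioning creates external fields. Call a model $\mu(x)\propto\exp(\sum_{u<v}\theta_{uv}x_ux_v+\sum_uh_ux_u)$ *admissible* if its degrees are at most $d$, its nonzero couplings have magnitude at least $\lambda/2$, and $|h_u|+\sum_v|\theta_{uv}|\le2\omega$ for all $u$. Conditioning on spins preserves admissibility. Write
$$\bar x_u=\mathbb EX_u,\qquad\xi_u=\frac{X_u-\bar x_u}{\sqrt{1-\bar x_u^2}},\qquad\rho_{uv}=\mathbb E\xi_u\xi_v,\qquad\zeta_u=\mathbb E\xi_u^3=\frac{-2\bar x_u}{\sqrt{1-\bar x_u^2}} .$$
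We use four elementary facts.

**(F1)** In an admissible model, every assignment of $k$ spins has probability at least $c^k$. Hence $|\bar x_u|\le1-c$, and $|\rho_{uv}|\le1-c$ for $u\ne v$. Standardized moments of order at most three are Lipschitz in total variation.

**(F2)** If deleting the edge $uv$ disconnects $u$ from $v$, the law of $(X_u,X_v)$ has log odds ratio $4\theta_{uv}$. Its covariance is $4(p_{++}p_{--}-p_{+-}p_{-+})$. So, in an admissible model, $\rho_{uv}$ has the sign of $\theta_{uv}$ and $|\rho_{uv}|\ge c$.

**(F3)** Since $X_v$ is binary, $\mathbb E[\xi_u\mid X_v]=\rho_{uv}\xi_v$. Thus correlations multiply along a Markov chain. If $X_1,X_2,X_3$ are independent given $X_v$, then
$$\rho_{12}=\rho_{1v}\rho_{2v},\qquad\mathbb E\xi_1\xi_2\xi_3=\zeta_v\,\rho_{1v}\rho_{2v}\rho_{3v}.$$

**(F4)** Let $P,P'$ be positive laws of a pair $(Y,Z)$, and let $E=\mathbb E_{y\sim P}\,d_{\rm TV}(P(\cdot\mid y),P'(\cdot\mid y))$. Then $E\le2d_{\rm TV}(P,P')$ and $d_{\rm TV}(P,P')\le d_{\rm TV}(P^Y,P'^{\,Y})+E$. Both follow by comparison with the law $P(y)P'(z\mid y)$.

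The next lemma is the classical three-view identification [8, 23].

**Lemma 1.** *Consider two laws of $(X_1,X_2,X_3,X_v)$. In each, suppose that $X_1,X_2,X_3$ are independent given $X_v$, all means have magnitude at most $1-c$, and $|\rho_{iv}|\ge c$. Suppose also that $\rho_{1v}$ has the same sign in both. If the laws of $(X_1,X_2,X_3)$ are within $\Delta$ in total variation, then the full laws are within $O(\Delta)$.*

*Proof.* By (F3),
$$\rho_{1v}^2=\frac{\rho_{12}\rho_{13}}{\rho_{23}},\qquad\rho_{iv}=\frac{\rho_{1i}}{\rho_{1v}}\ \ (i=2,3),\qquad\zeta_v=\frac{\mathbb E\xi_1\xi_2\xi_3}{\rho_{1v}\rho_{2v}\rho_{3v}},\qquad\bar x_v=\frac{-\zeta_v}{\sqrt{4+\zeta_v^2}} .$$
All denominators are bounded away from zero. So the four means and the three $\rho_{iv}$ agree up to $O(\Delta)$. The full law is a Lipschitz function of these seven numbers. ∎

### A.2 Tree approximation

Let $\mu$ be an admissible model on a graph of girth at least $g$. For a node $o$ and an integer $1\le R\le g/2-1$, the ball of radius $R$ about $o$ induces a tree. Let $W$ be the set of nodes at distance exactly $R$ from $o$.

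**Lemma 2.** *Let $A$ be a set of nodes at distance less than $R$ from $o$. For any two assignments $y,y'$ to $W$,*
$$d_{\rm TV}\big(\mu^A(\cdot\mid y),\mu^A(\cdot\mid y')\big)\le\sum_{a\in A}\sum_{w\in W}\ \prod_{e\in{\rm path}(a,w)}\tanh|\theta_e| .\tag{3}$$

*Proof.* By the triangle inequality, it suffices to change one spin $w\in W$. Generate both configurations outward from $w$ along the tree. The transition kernels are the same in both, so under the optimal coupling agreement persists. A disagreement crosses an edge $e$ with probability at most
$$\sup_h\tfrac12|\tanh(h+\theta_e)-\tanh(h-\theta_e)|=\tanh|\theta_e|.$$
Now take a union bound over $a\in A$. ∎

Give each edge the length $\ell_e=-\log|\rho_e|$, and let $D$ be the resulting shortest-path metric, with value $\infty$ between components. Let ${\rm sgn}(u,v)$ be the product of the signs of the couplings along a $D$-geodesic.

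**Lemma 3.** *Suppose that either $\mu$ has at most $m$ nodes and $g\ge C\log(2m)$, or $\mu$ satisfies (2) and $g\ge C$. There are constants $0<\ell_-\le\ell_+$ and $c>0$ such that, with $\eta=e^{-cg}$:*

1. *Let $\nu$ be the tree model obtained by deleting all nodes outside the ball of radius $\lfloor g/2\rfloor-1$ about $o$. The laws under $\mu$ and $\nu$ of at most $d+1$ spins within $g/8$ edges of $o$ are within $\eta$.*
2. *On each edge, $\rho_e$ has the sign of $\theta_e$, and $\ell_e\in[\ell_-,\ell_+]$.*
3. *For all $u,v$, we have $\rho_{uv}={\rm sgn}(u,v)e^{-D(u,v)}+O(\eta)$.*
4. *If $g\ell_-\ge100L$, every $D$-ball of radius $20L$ is a tree on which $D$ is the path metric.*

*Proof.* Let $A$ lie within $r$ edges of $o$. In the first case, the right side of (3) is at most $|A|\,m\tanh(2\omega)^{R-r}$. In the second case, the non-backtracking paths of length $k$ from a node have total weight at most $d(1-\alpha)^{k-1}$, so it is at most $C|A|(1-\alpha)^{R-r}$.

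Both $\mu^A$ and $\nu^A$ are mixtures of the conditional laws in (3). This gives claim 1, since the lower bound on $g$ absorbs the prefactor. Claim 2 follows from claim 1, and from (F1) and (F2) applied to $\nu$.

For claim 3, put $r=g\ell_-/(8\ell_+)$. Suppose that a path of at most $r$ edges joins $u$ to $v$. Every other path has at least $g/2$ edges, so this one is the geodesic. Under $\nu$ centered at $u$, correlations multiply along it. By claim 1, the error in this identity under $\mu$ is $O(g\eta)$.

If there is no such path, then $e^{-D(u,v)}\le e^{-r\ell_-}$. Lemma 2 with $o=u$, $A=\{u\}$ and $R=\lfloor r\rfloor$ also gives $|\rho_{uv}|\le e^{-cg}$. Decreasing $c$ proves claim 3.

Claim 4 holds because every cycle has $D$-length at least $100L$, counted edge by edge. ∎

## B Proofs of Results in Section 2

We prove a local form of Theorem 1, in which a single boundary condition suffices.

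**Proposition 4.** *In either case of Theorem 1, let $\theta,\theta'\in\mathcal G$ and $|S|\le2b$. Let $\Omega$ contain $\Omega_0=S\cup\mathcal N_\theta(S)\cup\mathcal N_{\theta'}(S)$, with $|\Omega|\le m=2b(2d+1)+2$. Fix any $y\in\{\pm1\}^{V\setminus\Omega}$, and let $\mu,\mu'$ be the two laws of $X_\Omega$ given $y$. Put $T=\Omega\setminus S$ and $\Delta=d_{\rm TV}(\mu^T,\mu'^{\,T})$. Then some signed permutation $\sigma$ of $S$ satisfies*
$$\max_{u,v\in\Omega}|\theta_{uv}-(\sigma\theta')_{uv}|\le K\Delta .$$

*Proof of Theorem 1.* For each $\Omega$, (F4) provides a $y$ for which $\Delta$ is at most twice the distance in the theorem. The choice $\Omega=\Omega_0$ gives $\sigma$. It controls all entries with an endpoint in $S$, since those whose other endpoint is outside $\Omega_0$ vanish in both matrices. An entry with $i,j\notin S$ is unaffected by signed permutations of $S$, and is controlled by $\Omega=\Omega_0\cup\{i,j\}$. The factor two is absorbed into $K$. ∎

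Below, $\Gamma,\Gamma'$ are the graphs of $\mu,\mu'$, and primes refer to $\mu'$. Nodes of $S$ keep their full degrees in these graphs. The proposition is trivial when $K\Delta\ge2\omega$. So we may assume that $\Delta$ is below any prescribed inverse power of $2b$ in case (a), and below any prescribed $e^{-O(b)}$ in case (b).

### B.1 Proof of Proposition 4 for high girth

Lemma 3 applies to $\mu$ and $\mu'$. Call the nodes of $T$ *terminals*, and set $L=\ell_+(\log_2(m+1)+1)$. Then $e^L\le m^C$, and we may assume $g\ell_-\ge100L$. Put $\kappa=Ce^{10L}(\Delta+\eta)$, which we may assume is at most $\ell_-/10$ and sufficiently small.

By (F1) and Lemma 3(3), any terminals $a,z$ with $\min\{D(a,z),D'(a,z)\}\le10L$ satisfy
$$|D(a,z)-D'(a,z)|\le\kappa,\qquad{\rm sgn}(a,z)={\rm sgn}'(a,z).\tag{4}$$

**Step 1: Matching the nodes.** A *frame* of $v$ is a triple of terminals within $D$-distance $L$ of $v$ whose geodesics from $v$ are edge-disjoint. For a terminal we use $(v,v,v)$.

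For $v\in S$, consider three branches at $v$. If the first $t$ levels of a branch lie in $S$, they contain at least $2^t-1$ nodes and the next level is nonempty. So each branch has a terminal within $\log_2(m+1)+1$ edges, and a frame exists.

Fix a frame $(a_1,a_2,a_3)$ for each $v$. By (4) and Lemma 3(4), these terminals lie in a ball of $\Gamma'$ that is a tree. Let $\phi(v)$ be their median there. Then $\phi$ fixes the terminals. The identity $2D(a_1,v)=D(a_1,a_2)+D(a_1,a_3)-D(a_2,a_3)$ and its analogues give
$$|D(a_i,v)-D'(a_i,\phi(v))|\le3\kappa/2 .\tag{5}$$

In a tree, if $v$ is the median of $(a_i)$ and $w$ is the median of $(z_j)$, then
$$D(v,w)=\max_{i,j}\big[D(a_i,z_j)-D(a_i,v)-D(z_j,w)\big].\tag{6}$$
Indeed, no term exceeds $D(v,w)$, and for some $i,j$ the path from $a_i$ to $z_j$ passes through $v$ and then $w$.

Suppose that $\min\{D(v,w),D'(\phi(v),\phi(w))\}\le L$. Then (4) applies to all pairs from the two frames, and in both graphs all the nodes involved lie in a ball of radius $10L$. So (4), (5) and (6) give
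$$|D(v,w)-D'(\phi(v),\phi(w))|\le4\kappa .\tag{7}$$
Since $4\kappa<\ell_-$, the map $\phi$ is injective. It therefore permutes $S$.

**Step 2: Matching the edges.** Let $vw$ be an edge of $\Gamma$. Suppose that the geodesic from $\phi(v)$ to $\phi(w)$ has an interior node $\phi(u)$. Then (7) gives $D(v,u)+D(u,w)\le D(v,w)+12\kappa$. But in a tree with edge $vw$, the left side is at least $D(v,w)+2\ell_-$, a contradiction.

The same argument applies to $\phi^{-1}$, so $\phi$ is an isomorphism. Relabel $\mu'$ so that $\phi$ is the identity. By (7), edge lengths agree up to $4\kappa$.

**Step 3: Matching the parameters.** Flip spins of $S$ in $\mu'$ so that ${\rm sgn}(a_1,v)={\rm sgn}'(a_1,v)$ for each $v$ and its first frame terminal $a_1$. These choices do not interfere, because flipping an interior node preserves the sign of a path. By (4), the signs then agree for $a_2$ and $a_3$ too.

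Every edge $vw$ lies on a geodesic from a frame terminal of $v$, through $v$ and then $w$, to a frame terminal of $w$. By (4) again, its sign agrees in the two models. Thus $\rho_e-\rho'_e=O(\kappa)$ on all edges.

Terminal means agree up to $O(\Delta)$. For $v\in S$, Lemma 3(1) and (F3) give, in both models,
$$\mathbb E\xi_{a_1}\xi_{a_2}\xi_{a_3}=\zeta_v\prod_i\rho_{a_iv}+O(\eta).$$
The two products have magnitude at least $ce^{-3L}$ and differ by $O(\kappa)$. Hence $\bar x_v-\bar x'_v=O(e^{3L}\kappa)$.

By Lemma 3(1), the joint law of any node $v$ and its neighbors is within $O(\eta)$ of $\mu(x_v)\prod_{w\sim v}\mu(x_w\mid x_v)$. So these laws agree in the two models up to $O(e^{3L}\kappa)$. Their entries are bounded below, and the conditional log odds of $X_v$ equal $2(h_v+\sum_w\theta_{vw}x_w)$. The couplings and fields therefore agree to the same order.

Let $\vartheta$ be the vector of all couplings and fields on $\Omega$. We have shown that, for some $M=m^C$ and after a signed permutation,
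$$\|\vartheta-\vartheta'\|_{\max}\le M(\Delta+\eta)\qquad\text{whenever }M(\Delta+\eta)\le1.\tag{8}$$
The argument used only admissibility, the girth, and the degrees in $S$. If two such models have the same graph and edge signs from the start, it relabels and flips nothing.

**Step 4: Removing $\eta$.** Let $t_1=\|\vartheta'-\vartheta\|_{\max}$, which we may assume is positive. Put $\vartheta_t=\vartheta+t(\vartheta'-\vartheta)/t_1$. Let $F(t)$ be the law of $X_T$ under $\vartheta_t$, and let $N(t)=d_{\rm TV}(F(t),F(0))$.

The Hamiltonian changes by $tH(x)$, where $|H|\le H_0:=(d+1)m$. The second derivative in $t$ of the probability mass function on $\Omega$ is that function times $(H-\mathbb EH)^2-\operatorname{Var}H$. So $\|\ddot F(t)\|_1\le2H_0^2$. With $N_1=\frac12\|\dot F(0)\|_1$ and $t_0=1/(8MH_0^2)$, we get
$$|N(t)-tN_1|\le H_0^2t^2\le\frac t{8M}\qquad(0\le t\le t_0).\tag{9}$$

The model $\vartheta$ has couplings of magnitude at least $\lambda$ and width, including fields, at most $\omega$. Taking $M$ large, $\vartheta_{t_0}$ is therefore admissible, with the same graph and edge signs. Applying (8) to this pair gives $t_0\le M(N(t_0)+\eta)$. This inequality is trivial if the proviso in (8) fails.

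For $g\ge C\log(2b)$ with $C$ large, $M\eta\le t_0/2$. Thus $N(t_0)\ge t_0/(2M)$. By (9), $N_1\ge3/(8M)$, and so $N(t)\ge t/(4M)$ on $[0,t_0]$.

We may also assume $M\Delta\le t_0/2$. Then (8) gives $t_1\le t_0$, and we conclude that $t_1\le4MN(t_1)=4M\Delta$. ∎

### B.2 Proof of Proposition 4 for expanders

We claim that if $S\neq\emptyset$ and $\Delta\le c/b$, then, after a signed permutation of $S$ in $\mu'$, some $u\in S$ satisfies
$$d_{\rm TV}\big(\mu^{T\cup\{u\}},\mu'^{\,T\cup\{u\}}\big)\le C\Delta .\tag{10}$$

The hypotheses are preserved when $u$ moves from $S$ to $T$. Iterating gives $d_{\rm TV}(\mu,\mu')\le C^{2b}\Delta$. For any pair $u,v\in\Omega$, (F4) then provides an assignment to all other spins under which the two laws of $(X_u,X_v)$ are within $2C^{2b}\Delta$. Their log odds ratios are $4\theta_{uv}$ and $4\theta'_{uv}$, so (F1) gives the proposition. It remains to prove (10).

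**Step 1: Many private neighbors.** Write $e(\cdot)$ for edge counts in $\Gamma$. Let $Z$ be the set of nodes of $T$ with at least two neighbors in $S$. The sparsity condition, applied to $S\cup Z$, gives
$$2|Z|\le e(S)+e(S,Z)\le\tfrac54(|S|+|Z|).$$
Hence $|Z|\le\frac53|S|$ and $e(S)+e(S,Z)\le\frac{10}3|S|$. Also $e(S)\le\frac54|S|$. The same bounds hold in $\Gamma'$.

Let $\Pi\subset T$ consist of the nodes with exactly one $\Gamma$-neighbor in $S$ and at most one $\Gamma'$-neighbor in $S$. Then
$$|\Pi|\ge25|S|-2e(S)-e(S,Z)-|Z'|\ge\tfrac{75}4|S| .$$
Call these neighbors the *parents* $f(i)$ and, when it exists, $f'(i)$.

Since $|\Pi|\le d|S|\le s$, the union of the two graphs has average degree at most 5 on $\Pi$. By Turán's theorem, $\Pi$ has a subset of size at least $|\Pi|/6>3|S|$ that is independent in both graphs.

From this subset, repeatedly delete any class of $f$-siblings with one or two members, and any class of $f'$-siblings with one member. Each node of $S$ accounts for at most three deletions. A nonempty set $I$ remains. Its $f$-classes have size at least three, and its $f'$-classes have size at least two.

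**Step 2: Siblings in $\Gamma$ are siblings in $\Gamma'$.** By (F4), we can fix the spins of $T\setminus I$ so that the two conditional laws of $X_I$ are within $2\Delta$. In this step all correlations refer to these conditional models.

Each $i\in I$ is now a leaf of $\Gamma$. By (F2) and (F3), for distinct $i,j\in I$,
$$\rho_{ij}=\rho_{i,f(i)}\,\rho_{f(i),f(j)}\,\rho_{j,f(j)},\qquad|\rho_{i,f(i)}|\ge c.\tag{11}$$
If $f'(i)$ did not exist, $i$ would be isolated in the second model. An $f$-sibling $j$ would then have $\rho'_{ij}=0$ and $|\rho_{ij}|\ge c$, contradicting $\rho_{ij}-\rho'_{ij}=O(\Delta)$. So $f'$ is defined on all of $I$, and (11) holds for both models.

Put $r_i=\log|\rho_{i,f(i)}|-\log|\rho'_{i,f'(i)}|$. For siblings of either kind, one of $|\rho_{ij}|,|\rho'_{ij}|$ is at least $c$, so their logarithms differ by $O(\Delta)$. Therefore
$$
\begin{aligned}
f(i)=f(j)&\ \Longrightarrow\ r_i+r_j=\log|\rho'_{f'(i),f'(j)}|+O(\Delta)\le C\Delta,\\
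f'(i)=f'(j)&\ \Longrightarrow\ r_i+r_j=-\log|\rho_{f(i),f(j)}|+O(\Delta)\ge-C\Delta .
\end{aligned}
$$
For a class $A$ with $2\le|A|\le d$, we have
$$\sum_{i\in A}r_i=\frac1{|A|-1}\sum_{\{i,j\}\subset A}(r_i+r_j).$$
Summing over the $f'$-classes gives $\sum_{i\in I}r_i\ge-C|I|\Delta$.

Suppose that some $f$-siblings $i,j$ have $f'(i)\ne f'(j)$. By (F1), $r_i+r_j\le-c+C\Delta$. Summing over the $f$-classes then gives $\sum_{i\in I}r_i\le-c/d+C|I|\Delta$. Since $|I|\le2bd$, the two bounds are incompatible when $b\Delta$ is small enough.

**Step 3: Revealing the parent.** We now have three nodes $i,j,k$, pairwise non-adjacent in both graphs. Their only neighbor in $S$ is a single node $u$ in $\Gamma$, and a single node $u'$ in $\Gamma'$. In $\mu'$, exchange the labels $u$ and $u'$, and flip $u$ if necessary so that $\theta_{iu}\theta'_{iu}>0$.

Given any assignment to $T\setminus\{i,j,k\}$, the two laws of $(X_i,X_j,X_k,X_u)$ satisfy the hypotheses of Lemma 1, by (F1) and (F2). Averaging its conclusion over assignments, and using both parts of (F4), proves (10). ∎

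### B.3 Proof of Theorem 2

Erdős and Sachs [12] showed that a 3-regular graph of girth at least $g$ exists on every even number of nodes that is at least $2^{g+1}$. Take two such graphs: $F_2$ on $2^{g+1}$ nodes, and $F_1$ on $p-1-2^{g+1}$ nodes. Give all edges weight $\lambda$, fix $o\in F_2$, and put $\tau=\tanh\lambda$.

For each edge $e$ of $F_1$, define a model $\theta^e$. Replace $e$ by a path of two edges of weight $\beta$ through the remaining node $u$, and join $u$ to $o$ with weight $\lambda$. Then $\theta^e\in\mathcal G^{\rm girth}(g)$. There are at least $p/2$ such models.

The adversary overwrites with constants a set consisting of $u$ and some nodes of $F_2$, including $o$. The edges among honest nodes determine $e$. Let $x$ and $x'$ be the honest spins in $F_1$ and $F_2$. Let $P_0$ be their law under independent Ising models on the unmodified $F_1$ and $F_2$.

Without the edge $uo$, summing out $u$ restores $e$ exactly, because $\tanh^2\beta=\tanh\lambda$. Adding that edge multiplies the law by $1+\tau x_ux_o$, which has mean one. So the honest spins have law
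$$P_e(x,x')=P_0(x,x')\big(1+\tau\,\mathbb E_e[X_u\mid x]\;\mathbb E[X_o\mid x']\big),\tag{12}$$
where both expectations are computed without the edge $uo$.

**Case 1.** Corrupt $u$ and all of $F_2$. Then $P_e=P_0$ for every $e$. If $u$ may have degree two, take $F_1$ on $p-1$ nodes and omit $F_2$. Corrupting $u$ alone then has the same effect.

**Cases 2 and 3.** Let $t=\lfloor\log_2b\rfloor-1$, so that $1\le t\le g/2-1$. Corrupt $u$ and the nodes of $F_2$ at distance less than $t$ from $o$. These are $3\cdot2^{t-1}-1\le b$ nodes.

Lemma 2, applied to $x'$ and $-x'$, gives $|\mathbb E[X_o\mid x']|\le3\cdot2^{t-1}\tau^t$. With $q=(4/b)^\gamma$, equation (12) yields $|P_e/P_0-1|\le q/2$.

In case 2, ${\rm KL}(P_e\|P_0)\le\chi^2(P_e\|P_0)\le q^2/4$. Since $p>64$, Fano's inequality bounds the error probability below by
$$1-\frac{\frac14\log p+\log2}{\log(p/2)}\ge\frac12 .$$

In case 3, any two of the laws $P_e,P_{e'}$ are within $\epsilon$ in total variation. So there are $Q,Q'$ with $(1-\epsilon)P_e+\epsilon Q=(1-\epsilon)P_{e'}+\epsilon Q'$, and the two models produce identically distributed data. ∎

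## C Proof of Theorem 3

There are $(pn)^{O(b)}$ tests and candidates. Each conditional probability is a sum over at most $2^m$ configurations, and membership in $\mathcal G^+$ can be checked in time $p^{O(b)}$. This gives the running time.

**Concentration.** Consider the functions
$$\mathbb I\{x\in A\}-\mathbb P_{\theta^\star}(A\mid x_{V\setminus\Omega}),\qquad(x_i-\tanh\langle\theta_i^\star,x\rangle)\,\mathbb I\{x_J=z\},\qquad\mathbb I\{x_J=z\}-\mathbb P_{\theta^\star}(X_J=z),$$
over all tests and all $i,J,z$ with $i\notin J$ and $|J|\le2d$. They are bounded by 2 and have mean zero under $\mathbb P_{\theta^\star}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their sample averages *before overwriting* all have magnitude at most
$$\Delta_n=C\left(\epsilon+\sqrt{\frac{b\log(pn)+\log(1/\delta)}n}\right).$$
This event does not involve $B^\star$. Overwriting does not change the average of a function that ignores $B^\star$. We may assume that $\Delta_n$ is below a small constant, since otherwise $r_n\ge3\omega$ and the claims are trivial.

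**A good candidate exists.** Take $B=B^\star$, $U=B^\star\cup\mathcal N_{\theta^\star}(B^\star)$, and $i\notin U$. Rounding $\theta_i^\star$ gives a grid row whose objective in Step 1 is at most $\Delta_n+d/n\le2\Delta_n$.

Let $a$ be the minimizer, and let $J$ be the union of the supports of $a$ and $\theta_i^\star$. For every $z$,
$$\big|\tanh\langle a_J,z\rangle-\tanh\langle\theta^\star_{i,J},z\rangle\big|\;\widehat{\mathbb E}\,\mathbb I\{x_J=z\}\le3\Delta_n .$$
The frequency on the left is at least $c$, and the arguments of $\tanh$ are bounded. So $\|a-\theta_i^\star\|_1\le C\Delta_n$.

Together with the rounded true rows on $U$, these rows give a candidate $(\theta^\circ,B^\star)$ that has the true graph and satisfies $\|\theta^\circ-\theta^\star\|_{\max}\le C\Delta_n$. On any $\Omega$, the conditional Hamiltonians of $\theta^\circ$ and $\theta^\star$ differ by at most $Cm\Delta_n$. Hence $\mathsf{score}(\theta^\circ,B^\star)\le Cm\Delta_n$.

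**Every candidate with no larger score is correct.** Let $(\theta,B)$ be such a candidate, and put $S=B\cup B^\star$. Take any $\Omega$ allowed in Proposition 4 for the pair $\theta^\circ,\theta$, and let $A$ be the set (1) for this pair. This test enters both scores. Subtracting gives
$$\widehat{\mathbb E}\;d_{\rm TV}\Big(\mathbb P_{\theta^\circ}^{\Omega\setminus S}(\cdot\mid x_{V\setminus\Omega}),\ \mathbb P_\theta^{\Omega\setminus S}(\cdot\mid x_{V\setminus\Omega})\Big)\le Cm\Delta_n .$$
Some observed boundary condition therefore satisfies the same bound.

Apply Proposition 4 to the class $\mathcal G^+$, using the sets $\Omega$ from the proof of Theorem 1. After absorbing $Cm$ into $K$, we obtain $\|\theta^\star-\sigma\theta\|_{\max}\le r_n$ for a signed permutation $\sigma$ of $S$.

This proves claim 2. For honest $i,j$, the candidate $(\theta^\circ,B^\star)$ is eligible in Step 4, so the same conclusion holds for the winner. In that case $i,j\notin S$, and $\sigma$ leaves the entry $(i,j)$ unchanged. This proves claim 1. The statement about edges follows because all nonzero entries have magnitude at least $\lambda/2$. ∎

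## D Proof of Theorem 4

Apply Lemma 3 to $\mathbb P_{\theta^\star}$ itself. There are no fields, so $\rho_e=\tanh\theta_e^\star+O(\eta)$ on edges, and we may use the values $\ell_\pm$ of Section 4. We may assume $g\ell_-\ge100L$, so the configurations below lie in trees.

By Hoeffding's inequality, with probability at least $1-\delta$ all honest pairs satisfy
$$|\widehat\rho_{ij}-\rho_{ij}|\le2\epsilon+\sqrt{2\log(p^2/\delta)/n}.\tag{13}$$
We have $e^L\le(2b)^{O(1)}$. So (13), Lemma 3(3) and the hypotheses imply $|\widehat D_{ij}-D(i,j)|\le\ell_-/4$ for every honest pair for which either quantity is at most $L$. Fix honest nodes $i$ and $j$.

**If $ij$ is an edge,** then $\widehat D_{ij}\le2\ell_+$. An honest $k$ with $\widehat D_{ik},\widehat D_{jk}\le L$ lies on one side of the edge, so $|D(i,k)-D(j,k)|=D(i,j)$. Hence $|\widehat D_{ik}-\widehat D_{jk}|\ge\widehat D_{ij}-\frac34\ell_-$, and $k$ is not a witness. There are at most $b$ witnesses, and the edge is output. Its weight error follows from (13) and $\rho_{ij}=\tanh\theta_{ij}^\star+O(\eta)$.

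**If $ij$ is not an edge,** we may assume $\widehat D_{ij}\le2\ell_+$. Then $D(i,j)\le3\ell_+$, and the geodesic has an interior node $u$. Let $t=\lceil\log_2(2b+2)\rceil$. The first $t$ levels of a third branch at $u$ contain at least $2^t-1\ge2b+1$ nodes. Each such node $k$ is within $(t+3)\ell_+$ of both $i$ and $j$, and
$$|D(i,k)-D(j,k)|=|D(i,u)-D(j,u)|\le D(i,j)-2\ell_- .$$
Every honest node among them is therefore a witness. There are at least $b+1$ of these, so the pair is rejected.

Computing the correlations takes time $O(np^2)$, and counting witnesses takes time $O(p^3)$. ∎
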